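# A Short Convergence Proof for the Block Delayed Majorize-Minimize Subspace Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Chalvidal, Chouzenoux, Fest and Lefort on the asynchronous algorithm BD3MG: for a smooth non-convex objective and under a Kurdyka-Łojasiewicz (KL) assumption, the iterates have finite length and converge to a stationary point. The original proof applies the KL inequality to a Lyapunov function of several consecutive iterates. We work instead with the tail sum of the squared step lengths, which decreases by construction. A two-case argument then bounds each step by a telescoping difference. The proof is self-contained and only needs the KL property of the objective itself, at one cluster point.

**Keywords** Asynchronous optimization, majorization-minimization, block alternating method, non-convex optimization, Kurdyka-Łojasiewicz inequality.

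## 1. Introduction

Asynchronous block methods let several processors work on a large optimization problem without waiting for each other. Each update is then computed from outdated information, so the objective function may increase. This is an obstacle for the classical proofs of convergence of the iterates in the non-convex setting [1, 2, 4], which combine a decrease of the objective with the Kurdyka-Łojasiewicz (KL) inequality.

The usual remedy is to add to the objective a weighted sum of recent squared steps, and to analyse the resulting Lyapunov function on a product space. Davis [6] treats asynchronous PALM in this way. Zhou et al. [14] obtain convergence of an asynchronous proximal gradient method under the KL inequality and an additional proximal Lipschitz condition. General frameworks for non-monotone methods also exist. The one in [10] requires a KL inequality of power type and summability conditions on the errors, while the one in [9] requires a decrease relative to the largest recent objective value.

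Here we are concerned with the problem

$$\underset{x\in\mathbb R^N}{\text{minimize}}\quad f(x),\tag{1}$$

where $f$ is differentiable and possibly non-convex, and with the block delayed Majorize-Minimize (MM) memory gradient algorithm, BD3MG, of Chalvidal, Chouzenoux, Fest and Lefort [5]. Following the route of [6], they show that its iterates have finite length and converge to a stationary point when their Lyapunov function has the KL property [5, Theorem 4.2]. This paper provides:

- A shorter proof of that theorem, with no analysis on a product space, no uniformization of the KL inequality and no lemma on recursive inequalities.
- By the same proof, the extension to every KL objective $f$, which is left open in [5, Section 4.5].

Section 2 recalls the algorithm and identifies the earlier ideas we use. Section 3 contains the assumptions and two elementary lemmas. Section 4 proves the theorem and compares the two proofs. Section 5 concludes.

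## 2. Studied algorithm

### 2.1. Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, $\|v\|_M^2=v^\top Mv$, and $[\![a,b]\!]$ for the set of integers from $a$ to $b$. The symbol $\preceq$ is the Loewner order and $\dagger$ is the Moore-Penrose pseudo-inverse. For $\mathcal S\subset[\![1,N]\!]$, the restrictions of a vector, a gradient and a symmetric matrix to the indices in $\mathcal S$ are $x_{(\mathcal S)}$, $\nabla_{(\mathcal S)}f(x)$ and $M_{(\mathcal S)}$.

### 2.2. Block MM principle

Let $\mathbb T$ be a partition of $[\![1,N]\!]$ into non-empty blocks. A *majorant mapping* assigns to every $x\in\mathbb R^N$ a symmetric positive definite matrix $A(x)$ such that

$$f(y)\le f(x)+\langle\nabla_{(\mathcal S)}f(x),(y-x)_{(\mathcal S)}\rangle+\tfrac12\|(y-x)_{(\mathcal S)}\|^2_{A_{(\mathcal S)}(x)}\tag{2}$$

whenever $\mathcal S\in\mathbb T$ and $y$ agrees with $x$ outside $\mathcal S$.

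### 2.3. The BD3MG iteration

At iteration $k\in\mathbb N$, the workers $c\in[\![1,C]\!]$ hold pairwise disjoint blocks $\mathcal S_c^k\in\mathbb T$. One worker, $c^k$, returns an update of its block $\mathcal B^k=\mathcal S^k_{c^k}$, and then receives $x^{k+1}$ and its next block. The others keep their blocks: $\mathcal S_c^{k+1}=\mathcal S_c^k$ for $c\ne c^k$. The update at iteration $k$ is therefore computed from $x^{\iota_k}$, where

$$\iota_k=\max\big(\{\ell\in[\![1,k]\!]: c^{\ell-1}=c^k\}\cup\{0\}\big).\tag{3}$$

Given $x^0\in\mathbb R^N$, and with the convention $x^{-1}=0$, set

$$g^k=\nabla_{(\mathcal B^k)}f(x^{\iota_k}),\qquad A^k=A_{(\mathcal B^k)}(x^{\iota_k}),\qquad D^k=\big[-g^k\ \big|\ (x^{\iota_k}-x^{\iota_k-1})_{(\mathcal B^k)}\big].$$

BD3MG [5, Equation (14)] leaves the coordinates outside $\mathcal B^k$ unchanged and sets

$$x^{k+1}_{(\mathcal B^k)}=x^k_{(\mathcal B^k)}+d^k,\qquad d^k=-D^k\big((D^k)^\top A^kD^k\big)^\dagger(D^k)^\top g^k.\tag{4}$$

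### 2.4. Link with existing works

The estimates of Section 3 and the one-step inequality (11) are variants of those in [5], and are proved again below. Absorbing the delay terms by summing over the iterations is classical; see [3, Section 7.5], [11] and [14, Theorem 5].

The final step draws on three earlier ideas:

- In continuous time, and for inequalities of power type, Feireisl and Simondon [7] deduce integrability of the speed from a bound on the tail integral of its square.
- A two-case argument that adds a square root to the desingularizing function is used by Yang [13], who applies it to the decreasing objective gap of a randomized block method.
- The induction that keeps the iterates near one cluster point is the standard one from [1, 2].

Our contribution is to combine these ideas in a discrete argument that tolerates delays and arbitrary desingularizing functions. No result from these works is needed in the proofs.

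## 3. Assumptions and preliminary results

### 3.1. Assumptions

The three assumptions are those of [5].

**Assumption 1.** *The function $f$ is coercive and differentiable, and $\nabla f$ is $\mathcal L$-Lipschitz for some $\mathcal L>0$.*

**Assumption 2.** *There is an integer $\tau\ge1$ such that $\mathcal B^k\cup\dots\cup\mathcal B^{k+\tau-1}=[\![1,N]\!]$ for every $k\in\mathbb N$.*

This covering condition also bounds the delays.

**Proposition 3.1.** *Under Assumption 2, $0\le k-\iota_k<\tau$ for every $k\in\mathbb N$.*

*Proof.* By (3), $\iota_k\le k$, and $c^j\neq c^k$ for $\iota_k\le j<k$. Worker $c^k$ thus holds $\mathcal B^k$ at each such iteration $j$, so $\mathcal B^j\cap\mathcal B^k=\varnothing$. These $k-\iota_k$ consecutive blocks do not cover $[\![1,N]\!]$, hence there are fewer than $\tau$ of them. □

**Assumption 3.**

*(i) $A$ is a majorant mapping, and there is $\overline\nu>0$ such that $A_{(\mathcal S)}(x)\preceq\overline\nu I$ for all $\mathcal S\in\mathbb T$ and $x\in\mathbb R^N$.*

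*(ii) There is $\underline\nu>0$ such that, for every $k\in\mathbb N$,*

$$A^k-\tfrac12A_{(\mathcal B^k)}(x^k)\succeq\gamma I,\qquad\text{where }\gamma=\frac{\mathcal L\sqrt\tau(1+\tau)}2+\underline\nu.\tag{5}$$

Since $1+\tau\ge2\sqrt\tau$, we have

$$\gamma\ge\mathcal L\tau+\underline\nu.\tag{6}$$

### 3.2. Technical lemmas

Put $s_k=0$ for $k<0$ and, for $k\in\mathbb N$,

$$s_k=\|x^{k+1}-x^k\|=\|d^k\|,\qquad w_k=\Big(\sum_{j=k-\tau}^{k+\tau-1}s_j^2\Big)^{1/2}.\tag{7}$$

**Lemma 3.1.** *Under Assumption 3(i), for every $k\in\mathbb N$,*

$$\langle g^k,d^k\rangle=-\|d^k\|^2_{A^k}\qquad\text{and}\qquad\|g^k\|\le\overline\nu s_k.\tag{8}$$

*Proof.* As $A^k$ is positive definite, $(D^k)^\top A^kD^k$ and $(D^k)^\top$ have the same range, so (4) gives $(D^k)^\top(g^k+A^kd^k)=0$. Thus $g^k+A^kd^k$ is orthogonal to the range of $D^k$, which contains $d^k$ and $g^k$. Orthogonality to $d^k$ is the first claim. Orthogonality to $g^k$ gives $\|g^k\|^2=-\langle g^k,A^kd^k\rangle\le\overline\nu\|g^k\|s_k$. □

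**Lemma 3.2.** *Under Assumptions 1, 2 and 3(i), for every $k\in\mathbb N$,*

$$\|\nabla f(x^k)\|\le\rho\,w_k,\qquad\text{where }\rho=\tau(\overline\nu+\mathcal L\tau).\tag{9}$$

*Proof.* Let $j\in[\![k,k+\tau-1]\!]$. By Proposition 3.1, $|\iota_j-k|<\tau$, so $x^k$ and $x^{\iota_j}$ are separated by fewer than $\tau$ steps, each of length at most $w_k$. With (8) and $s_j\le w_k$, this gives

$$\|\nabla_{(\mathcal B^j)}f(x^k)\|\le\|g^j\|+\mathcal L\|x^k-x^{\iota_j}\|\le(\overline\nu+\mathcal L\tau)w_k.$$

These $\tau$ blocks cover $[\![1,N]\!]$, so summing over $j$ proves (9). □

## 4. Convergence results

We first bound the squared steps taken from iteration $k-\tau$ onwards in terms of $f(x^k)$ and $w_k$. After that, only this bound and Lemma 3.2 are used.

### 4.1. Summed descent inequality

**Proposition 4.1.** *Under Assumptions 1–3, for all integers $n>k\ge0$,*

$$f(x^n)+\underline\nu\sum_{j=k-\tau}^{n-1}s_j^2\le f(x^k)+\gamma w_k^2.\tag{10}$$

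*Proof.* For $j\in\mathbb N$, we have

$$\begin{aligned}f(x^{j+1})-f(x^j)&\le\langle g^j,d^j\rangle+\tfrac12\|d^j\|^2_{A_{(\mathcal B^j)}(x^j)}+\mathcal L\|x^j-x^{\iota_j}\|\,s_j\\&\le-\gamma s_j^2+\mathcal L\sum_{p=1}^{\tau}s_{j-p}\,s_j.\end{aligned}\tag{11}$$

The first line uses (2) and the Lipschitz continuity of $\nabla f$. The second uses (8), (5) and Proposition 3.1.

Let $\sigma=\sum_{j=k-\tau}^{n-1}s_j^2$. Then $\sum_{j=k}^{n-1}s_j^2\ge\sigma-w_k^2$, and the Cauchy-Schwarz inequality gives $\sum_{j=k}^{n-1}s_{j-p}s_j\le\sigma$ for each $p\in[\![1,\tau]\!]$. Summing (11) over $j\in[\![k,n-1]\!]$ and using (6), we get

$$f(x^n)-f(x^k)\le-\gamma(\sigma-w_k^2)+\mathcal L\tau\sigma\le-\underline\nu\sigma+\gamma w_k^2.\qquad\square$$

### 4.2. General behaviour

The next statement contains [5, Theorem 4.1].

**Theorem 4.1.** *Under Assumptions 1–3, $(x^k)_{k\in\mathbb N}$ is bounded, $\sum_ks_k^2<+\infty$, $\nabla f(x^k)\to0$, and $(f(x^k))_{k\in\mathbb N}$ has a finite limit.*

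*Proof.* The function $f$ is coercive and continuous, hence bounded below, so (10) with $k=0$ gives the first two claims. Therefore $w_k\to0$, and (9) gives the third. Letting $n\to\infty$ and then $k\to\infty$ in (10) yields $\limsup_nf(x^n)\le\liminf_kf(x^k)$, so this bounded sequence converges. □

### 4.3. Convergence of the iterates

For $\zeta>0$, let $\Phi_\zeta$ be the set of continuous concave functions $\varphi:[0,\zeta)\to[0,+\infty)$ that vanish at $0$ and are of class $C^1$ on $(0,\zeta)$ with $\varphi'>0$.

**Definition 4.1** (KL property [4]). *A differentiable function $h$ has the KL property at $z$ if there are a neighbourhood $U$ of $z$, $\zeta>0$ and $\varphi\in\Phi_\zeta$ such that*

$$\|\nabla h(x)\|\,\varphi'\big(h(x)-h(z)\big)\ge1\quad\text{for all }x\in U\text{ with }0<h(x)-h(z)<\zeta.\tag{12}$$

The version in [5, Definition 4.1], stated with $|h(x)-h(z)|$, implies this one. It is assumed there for the Lyapunov function

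$$L(Z_0,\dots,Z_\tau)=f(Z_0)+\frac{\mathcal L\sqrt\tau}2\sum_{\ell=1}^\tau(\tau-\ell+1)\|Z_\ell-Z_{\ell-1}\|^2.$$

Case (a) below is thus [5, Theorem 4.2].

**Theorem 4.2.** *Let Assumptions 1–3 hold, together with one of the following conditions:*

*(a) $L$ has the KL property at every point of $\mathbb R^{(\tau+1)N}$;*

*(b) $f$ has the KL property at some cluster point $x^*$ of $(x^k)_{k\in\mathbb N}$.*

*Then $\sum_{k=0}^{+\infty}\|x^{k+1}-x^k\|<+\infty$, and $(x^k)_{k\in\mathbb N}$ converges to a stationary point of $f$.*

*Proof.* We have $L(x,\dots,x)=f(x)$ and $\nabla L(x,\dots,x)=(\nabla f(x),0,\dots,0)$. Under (a), $f$ therefore has the KL property everywhere. A cluster point exists by Theorem 4.1, so it suffices to treat (b).

Take $U,\zeta,\varphi$ from Definition 4.1 for $f$ at $x^*$. By continuity, we may assume that $U$ is an open ball of centre $x^*$ and radius $\varepsilon$ on which $f<f(x^*)+\zeta$.

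*Step 1: the tail sum.* Set

$$r_k=\frac{\underline\nu}2\sum_{j=k-\tau}^{+\infty}s_j^2.$$

By Theorem 4.1, $(r_k)$ is finite, non-increasing and tends to $0$. By (7), $r_k-r_{k+2\tau}=\frac{\underline\nu}2w_k^2$. Letting $n\to\infty$ in (10) along a subsequence for which $x^n\to x^*$, we obtain

$$(\forall k\in\mathbb N)\qquad2r_k\le\big(f(x^k)-f(x^*)\big)+\gamma w_k^2.\tag{13}$$

*Step 2: a telescoping bound.* Let $\psi(t)=\rho\,\varphi(t)+2\sqrt{\gamma t}$, so that $\psi\in\Phi_\zeta$. We claim that

$$\frac{\underline\nu}2\,s_k\le\psi(r_k)-\psi(r_{k+2\tau})\qquad\text{whenever }x^k\in U\text{ and }r_k<\zeta.\tag{14}$$

If $r_k=0$, both sides vanish. Otherwise, one of the two terms on the right of (13) is at least $r_k>0$.

- If $f(x^k)-f(x^*)\ge r_k$, then (9), the monotonicity of $\varphi'$ and (12) give
$$\rho\,w_k\,\varphi'(r_k)\ge\|\nabla f(x^k)\|\,\varphi'\big(f(x^k)-f(x^*)\big)\ge1.$$
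- If $\gamma w_k^2\ge r_k$, then $w_k\sqrt{\gamma/r_k}\ge1$.

Since $\psi'(t)=\rho\,\varphi'(t)+\sqrt{\gamma/t}$, both cases give $w_k\psi'(r_k)\ge1$. By concavity of $\psi$,

$$\psi(r_k)-\psi(r_{k+2\tau})\ge\psi'(r_k)\,\frac{\underline\nu}2w_k^2\ge\frac{\underline\nu}2w_k\ge\frac{\underline\nu}2s_k,$$

which is (14).

*Step 3: summation.* As $x^*$ is a cluster point and $r_k\to0$, there is $m\in\mathbb N$ with

$$r_m<\zeta\qquad\text{and}\qquad\|x^m-x^*\|+\frac{4\tau}{\underline\nu}\psi(r_m)<\varepsilon.\tag{15}$$

In particular $x^m\in U$. If $x^m,\dots,x^n\in U$, then summing (14) gives

$$\sum_{k=m}^ns_k\le\frac2{\underline\nu}\sum_{k=m}^{m+2\tau-1}\psi(r_k)\le\frac{4\tau}{\underline\nu}\psi(r_m),\tag{16}$$

so $x^{n+1}\in U$ by (15) and the triangle inequality. By induction, (16) holds for all $n\ge m$. The sequence has finite length and hence converges. Its limit is stationary because $\nabla f(x^k)\to0$. □

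### 4.4. Discussion

In [5], the function $L$ has two roles: it decreases along the iterates, and it satisfies the KL inequality. Here the decreasing quantity is $r_k$, the KL inequality is applied to $f$, and (13) connects the two.

The proof in [5] passes through eleven intermediate statements. Five of them correspond to Proposition 3.1, Lemmas 3.1 and 3.2, Proposition 4.1 and Theorem 4.1 above. The other six are no longer needed:

| Statement in [5] | Why it is not needed |
|---|---|
| Lemma 3.1 (squared delay error) | The triangle inequality suffices in (11). |
| Lemma 4.1 (bound on $\nabla L$ along the iterates) | The KL inequality is applied to $f$. |
| Propositions 4.2 and 4.3, and Lemma 4.2, quoted from [4] (cluster sets and uniform KL property) | One cluster point is enough. |
| Lemma 3.4 (summability from a recursion with memory) | The same $w_k$ bounds the gradient and measures the decrease of $r_k$, so (14) has no delayed steps to absorb. |

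The proof also gives two extensions.

First, case (b) covers every KL objective, which answers the question in [5, Section 4.5]. That question can also be approached through the KL calculus of [8, 12], since after a linear change of variables $L$ is the separable sum of $f$ and a quadratic form. This would add a step to the original proof.

Second, the value of $\gamma$ enters only through (6). Theorems 4.1 and 4.2 therefore remain true when $\mathcal L\sqrt\tau(1+\tau)/2$ is replaced by $\mathcal L\tau$ in (5). The required curvature then grows linearly with the delay, as it does for asynchronous proximal gradient methods [6, 14].

## 5. Conclusion

The convergence of BD3MG follows from two estimates, the gradient bound (9) and the summed descent inequality (10). Evaluating a desingularizing function at the tail sum of the squared steps turns them into a telescoping bound on the step lengths. This proves the main theorem of [5] in full, and requires the KL property only for the objective at one cluster point.
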